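# How long does a noisy dynamic network remember its subgraph densities?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the subgraph densities of a network when observation begins only after the network has evolved for some time. We use the hidden Markov model of MacDonald and Kolaczyk (2026), with fixed error and evolution rates and an arbitrary initial network on $n$ nodes. The difficulty of the problem is measured by an effective degree $d$, which decays geometrically with the delay. For every fixed pattern we find the delay at which uniformly consistent estimation becomes impossible. It is the same for all patterns with a cycle, and is half the delay for edge density. Our main result is that, for $1\le d\le n^{1/20}$, the minimax root mean squared error has order $1/d$ for every pattern containing two triangles with a common node. This includes all induced subgraph densities on four or more nodes. The rate is faster than the bound $d^{-1/2}$ given by the cut norm, and slower than the rate $d^{-3/2}$ for triangles. When the error and evolution rates are unknown, three consecutive snapshots suffice to attain our upper bounds in probability.

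**Keywords:** counting lemma; measurement error; minimax rate; subgraph inference; temporal networks

## 1 Introduction

Measurements of a network often begin after the time of interest, and they contain errors. Chang et al. (2022) showed how to correct subgraph densities for edge errors using replicates. MacDonald and Kolaczyk (2026) replaced the replicates by snapshots of a network whose edges follow Markov chains. From each snapshot they construct an unbiased estimator of a subgraph density of the *initial* network. In their simulations, late snapshots lose their value sooner for triangles than for edges. They explain this by noting that all three pairs of a triangle must keep their initial states.

This suggests that larger patterns are forgotten ever faster, and for unbiased estimators of induced densities that is true. We ask whether it is true of the data. *If only snapshots from time $k$ onward are available, how well can an initial subgraph density be estimated?*

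Let $\gamma$ be the one-step autocorrelation of an edge, and put

$$d=n\gamma^{2(k-1)},\qquad k_*=\frac{\log n}{\log(1/\gamma)} .$$

We call $d$ the *effective degree*, since each node retains roughly as much information as $d$ exactly observed pairs. Table 1 gives our results. The *horizon* is the starting time at which consistency is lost. A pattern records all pairs whose status is prescribed, so the pattern of an induced density is a complete graph.

| Pattern | Minimax error (capped at 1) | Horizon | Location |
|---|---|---|---|
| Forest, largest tree has $m$ edges | $n^{-1/2}(d^{-1/2}+d^{-m/2})$ | $\frac{m+1}{2m}k_*$ | Sec. 3 |
| Girth $g<\infty$, at most one cycle per component | $(nd)^{-1/2}+d^{-g/2}$ | $k_*/2$ | Sec. 3 |
| Contains two triangles with a common node | $1/d$, if $d\le n^{1/20}$ | $k_*/2$ | Sec. 4 |
| Any other pattern, girth $g$ | between $d^{-g/2}$ and $d^{-1}+n^{-1/12}$ | $k_*/2$ | Secs. 3, 4 |

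*Table 1: Road map of results, up to constant factors.*

The third row is our main contribution. In that range of $d$, an induced density on one hundred nodes can be estimated at the same rate as one on four nodes. Both are harder than the triangle density, although the three patterns have the same girth.

The closest earlier work concerns randomized response, which adds weakly informative noise to each edge for privacy. Eden et al. (2023) found the variance of the unbiased triangle count under this mechanism, which corresponds to the upper bound in the second row for triangles. Their lower bounds for general private protocols do not reach its $d^{-3/2}$ term. Chen and Peng (2026) count general subgraphs using interaction, which passively observed snapshots do not allow. Klusowski and Wu (2018) obtain minimax rates for motif counts under node sampling.

It is also known that very noisy data determine all cuts of a graph (Gupta et al., 2012; see Klopp and Verzelen, 2019, for graphons). With the counting lemma (Lovász, 2012, Chapter 10), this gives an error of $O(d^{-1/2})$ for every pattern. Thus consistency as $d\to\infty$ follows from existing results. We know of no better general bound when $d$ is a small power of $n$. We improve it to $O(1/d)$ through a second-order counting lemma, and show that no further improvement is possible.

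Section 2 describes the model. Section 3 treats unbiased estimation, Section 4 contains the main result, and Section 5 allows unknown rates. Open questions are listed in Section 6, and proofs are given in the appendices.

## 2 Noisy dynamic network model

Let $A=A^{(1)}$ be the adjacency matrix of an arbitrary graph on $[n]$. Independently over node pairs $e$, the sequence $A_e^{(1)},A_e^{(2)},\dots$ is a Markov chain that moves from 0 to 1 with probability $\lambda$ and from 1 to 0 with probability $\mu$. The observation $Y_e^{(j)}$ reports $A_e^{(j)}$ with independent errors, at false positive rate $\alpha$ and false negative rate $\beta$.

**Assumption 1.** The vector $\theta=(\alpha,\beta,\lambda,\mu)\in(0,1)^4$ is fixed, with $\alpha+\beta<1$ and $\lambda+\mu<1$. The data are $Y^{(k)},\dots,Y^{(K)}$, where $2\le k\le K$ are known and may depend on $n$.

This assumption holds throughout, and $\theta$ is known until Section 5. Put $\gamma=1-\lambda-\mu$, $\pi=\lambda/(\lambda+\mu)$ and $\rho=\gamma^{k-1}$, so that $d=n\rho^2$. Then

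$$\mathbb EA^{(k)}_e=\pi+\rho(A_e-\pi),\qquad \mathbb EY_e^{(k)}=x_k+(1-\alpha-\beta)\rho A_e,$$

where $x_k=\alpha+(1-\alpha-\beta)\pi(1-\rho)$.

A *pattern* is a fixed graph $H$ with $v$ nodes, $L\ge1$ edges and no isolated nodes, together with a prescribed status $\tau_e\in\{0,1\}$ for each edge. Write $\phi_e(z)=z$ if $\tau_e=1$, and $\phi_e(z)=1-z$ otherwise. Its density is

$$C_H(A)=\frac1{(n)_v}\sum_{i}\prod_{e\in H}\phi_e(A_{i(e)}),$$

where $i$ ranges over the $(n)_v$ injections of the nodes of $H$ into $[n]$. We study

$$R_H=\inf_{\widehat C}\ \sup_A\ \big[\mathbb E\{\widehat C-C_H(A)\}^2\big]^{1/2},$$

allowing randomized estimators. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $H$ and $\theta$. All statements are for sufficiently large $n$.

### 2.1 Two reductions

Put $S_e=2A_e-1$. Let $\mathcal E(r)$ be the experiment in which we observe independent signs $X_e\in\{\pm1\}$ with means $rS_e$. Define

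$$r_-=(1-\alpha-\beta)\rho/6,\qquad r_+=1\wedge\frac{\rho}{2\min(\pi,1-\pi)} .$$

**Lemma 1.** From $Y^{(k)}$ one can generate two independent copies of $\mathcal E(r_-)$. From $\mathcal E(r_+)$ one can generate $Y^{(k)},\dots,Y^{(K)}$.

The first part is a form of the cloning used by Brennan et al. (2018).

Next, fix disjoint sets $V_u\subset[n]$ of size $\lfloor n/v\rfloor$, one for each node $u$ of $H$. We call the set of pairs between $V_u$ and $V_w$ the *block* $uw$. For a subgraph $F$ of $H$, let $P_F(A)$ be the average of $\prod_{uw\in F}S_{i_ui_w}$ over all choices $i_u\in V_u$.

**Lemma 2.** The minimax root mean squared error for $P_F(A)$ is at most $CR_H$.

The proof uses an inclusion–exclusion argument familiar from counting complexity (Curticapean et al., 2017).

## 3 Unbiased estimation

The estimator that MacDonald and Kolaczyk (2026) construct from snapshot $k$ is

$$\widetilde C_H=C_H(Z),\qquad Z_e=\frac{Y^{(k)}_e-x_k}{(1-\alpha-\beta)\rho}.$$

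For sufficiently sparse patterns it has the optimal rate at every delay.

**Proposition 1.**

(a) If $H$ is a forest whose largest component has $m$ edges, then
$$R_H\asymp1\wedge n^{-1/2}(d^{-1/2}+d^{-m/2}).$$

(b) If $H$ has a cycle and girth $g$, then
$$R_H\gtrsim1\wedge\{(nd)^{-1/2}+d^{-g/2}\}.$$
This is the order of $R_H$ if every component of $H$ has at most one cycle.

The matching upper bounds are attained by $\widetilde C_H$ truncated to $[0,1]$.

**Remark 1.** Every unbiased estimator of $C_H$ has worst-case variance at least $cn^{-v}\rho^{-2L}$ (Appendix B). For an induced density on $v$ nodes, this diverges once $k-k_*/(v-1)\to\infty$. When $v\ge4$, it diverges throughout the range $d\le n^{1/20}$.

## 4 Higher-order subgraph density estimation

### 4.1 A bias-corrected estimator

We expand $C_H$ around a preliminary estimate of $A$ and estimate some of the remainder terms from independent data, as in the method of higher-order influence functions (Robins et al., 2008). Terms indexed by stars and triangles have small variance. Every other term contains two disjoint edges, and is controlled by the form

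$$\Lambda_B(U,U')=n^{-4}\sum_{x,y,z,w}U_{xy}U'_{zw}\,B_1(x,z)B_2(x,w)B_3(y,z)B_4(y,w).$$

Here $B_1,\dots,B_4$ are arbitrary $n\times n$ matrices with entries in $[-1,1]$. We need a norm in which the noise is small, and whose *square* bounds $\Lambda_B$.

Write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. Call a matrix $U$ with $n$ columns $u_1,\dots,u_n$ *tame* if there are symmetric matrices $Q_1,\dots,Q_n$ such that

$$u_yu_y^\top\preceq \mathrm{Id}+Q_y,\qquad \frac1n\sum_y\langle Q_y,M\rangle^2\le\|M\|_{\rm F}^2\quad\text{for all }M. \tag{1}$$

This is a fourth-moment condition, related to the certificates for sub-Gaussian distributions of Diakonikolas et al. (2025). Let $\mathcal U$ be the set of $n\times n$ matrices $U$ such that $U$ or $U^\top$ is tame, and let

$$\mathcal T=\{T:\ \|T\|_{\rm F}\le n^{-1/2},\ \ \langle T,U\rangle\le1\text{ for all }U\in\mathcal U\}.$$

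Suppose $d\ge1$, and put $d_0=d\wedge n^{1/12}$ and $q=\lceil d_0^3\rceil$. Define the norm

$$\|M\|_\star=\sup\{\langle T,M\rangle:\ T\in\mathcal T,\ \operatorname{rank}T\le q\}.$$

**Lemma 3 (second-order counting lemma).** If $\Delta$ is an $n\times n$ matrix with entries in $[-1,1]$, then for all $B$,

$$|\Lambda_B(\Delta,\Delta)|\le\frac2n\Big(\|\Delta\|_\star+3\sqrt{n/d_0}\Big)^2 .$$

**Remark 2.** The operator norm cannot be used in place of $\|\cdot\|_\star$. Following Thomason (1989), take $\Delta_{xy}=(-1)^{f(x+y)}$ on $\mathbb F_2^{2m}$, where $f(x)=x_1x_2+\dots+x_{2m-1}x_{2m}$. The values of $f$ at the six pairwise sums of $x,y,z,w$ add up to $f(x+y+z+w)$. With all $B_j=\Delta$, it follows that $\Lambda_B(\Delta,\Delta)=2^{-m}=\|\Delta\|_{\rm op}/n$. This is of first order in the norm, and blowing up the nodes gives the same example at larger $n$.

By Lemma 1, generate independent copies $X',X''$ of $\mathcal E(r_-)$. Put $Z'_e=(1+X'_e/r_-)/2$, and define $Z''_e$ likewise. We regard both as symmetric matrices with zero diagonal. Let $\widehat A$ be an adjacency matrix closest to $Z'$ in $\|\cdot\|_\star$. For a set $F$ of edges of $H$, define

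$$t_F(M)=\frac1{(n)_v}\sum_i\prod_{e\in F}(2\tau_e-1)M_{i(e)}\prod_{e\in H\setminus F}\phi_e(\widehat A_{i(e)}).$$

Our estimator is

$$\widehat C_H=\sum_{F\text{ empty, a star or a triangle}}t_F(Z''-\widehat A),$$

truncated to $[0,1]$. If $d<1$ we set $\widehat C_H=0$.

**Proposition 2.** For every pattern $H$,

$$\sup_A\big[\mathbb E\{\widehat C_H-C_H(A)\}^2\big]^{1/2}\lesssim1\wedge(d^{-1}+n^{-1/12}).$$

### 4.2 A matching lower bound

**Proposition 3.** Suppose $H$ contains two distinct triangles with a common node, and $1\le d\le n^{1/20}$. Then $R_H\asymp1/d$.

The lower bound compares two random geometric networks of latent dimension proportional to $d$. In one of them, each node has a hidden weight with second moment one. The weights leave every expected signed cycle density unchanged. However, they double the signed density of two intersecting triangles, which has order $1/d$.

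High-dimensional geometric graphs are usually compared with Erdős–Rényi graphs (Bubeck et al., 2016; Mao et al., 2026). Here both networks are geometric, and we compare them by removing one latent coordinate at a time. Like Mao et al. (2026), we study two independent draws from the posterior distribution.

### 4.3 Horizons and induced densities

Propositions 1–3 have two immediate consequences.

**Corollary 1.** Let $\kappa_H=(m+1)/(2m)$ if $H$ is a forest whose largest component has $m$ edges, and let $\kappa_H=1/2$ otherwise. Then $R_H\to0$ if and only if $\kappa_Hk_*-k\to+\infty$.

**Corollary 2.** For $1\le d\le n^{1/20}$, the minimax rate for any induced subgraph density on $v$ nodes is

$$R_H\asymp\begin{cases}(nd)^{-1/2},&v=2,\\ d^{-3/2},&v=3,\\ d^{-1},&v\ge4.\end{cases}$$

Thus, within this range, starting one snapshot earlier improves the minimax rate by a factor $\gamma$, $\gamma^3$ or $\gamma^2$, respectively.

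## 5 Estimation with unknown error and evolution rates

The lower bounds remain valid when $\theta$ is unknown. The upper bounds continue to hold in probability, and no early snapshot is needed for calibration.

**Proposition 4.** Suppose $K\ge k+2$. For each upper bound in Propositions 1 and 2, there is an estimator not depending on $\theta$ whose error is $O_{\mathbb P}$ of that bound, uniformly in $A$, $k$ and $K$.

## 6 Conclusions and future work

An evolving network retains every fixed subgraph density for at least half as long as it retains its edge density. Shortly before that time, the minimax rate is the same for all induced densities on four or more nodes.

Three questions remain open. First, we do not determine the rate for the patterns in the last row of Table 1, such as the complete bipartite graph $K_{2,3}$. Second, some restriction on $d$ is needed in Proposition 3, since $\widetilde C_H$ has error $O(1/n)$ at bounded delay. We have not found the largest valid range, or the rate at intermediate $d$. Third, $\widehat A$ is defined by exhaustive search, and we do not know whether the rate $1/d$ can be attained in polynomial time.

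## References

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

Bubeck, S., Ding, J., Eldan, R. and Rácz, M. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms* 49.

Cai, J.-Y., Fürer, M. and Immerman, N. (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12.

Chang, J., Kolaczyk, E. D. and Yao, Q. (2022). Estimation of subgraph densities in noisy networks. *Journal of the American Statistical Association* 117.

Chen, X. and Peng, P. (2026). The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038.

Curticapean, R., Dell, H. and Marx, D. (2017). Homomorphisms are a good basis for counting small subgraphs. *STOC*.

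Diakonikolas, I., Hopkins, S., Pensia, A. and Tiegel, S. (2025). SoS certifiability of subgaussian distributions and its algorithmic applications. *STOC*.

Eden, T., Liu, Q. C., Raskhodnikova, S. and Smith, A. (2023). Triangle counting with local edge differential privacy. arXiv:2305.02263.

Gupta, A., Roth, A. and Ullman, J. (2012). Iterative constructions and private data release. *TCC*.

Hsu, D., Kakade, S. and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences* 78.

Klopp, O. and Verzelen, N. (2019). Optimal graphon estimation in cut distance. *Probability Theory and Related Fields* 174.

Klusowski, J. and Wu, Y. (2018). Counting motifs with graph sampling. *COLT*.

Lovász, L. (2012). *Large Networks and Graph Limits.* American Mathematical Society.

MacDonald, P. W. and Kolaczyk, E. D. (2026). Inference for subgraph densities in noisy dynamic networks. arXiv:2608.05407.

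Mao, C., Wu, Y. and Xu, J. (2026). Random geometric graphs with smooth kernels: sharp detection threshold and a spectral conjecture. Preprint.

Polyanskiy, Y. and Wu, Y. (2018). Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Thomason, A. (1989). A disproof of a conjecture of Erdős in Ramsey theory. *Journal of the London Mathematical Society* 39.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

## Appendix A: Proofs of the reductions

*Proof of Lemma 1.* Put $\widetilde S_e=2Z_e-1$, with $Z_e$ as in Section 3. Then $\mathbb E\widetilde S_e=S_e$ and $2r_-|\widetilde S_e|\le1$. Draw $(X'_e,X''_e)=(x,x')\in\{\pm1\}^2$ with probability

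$$\tfrac14\{1+r_-\widetilde S_e(x+x')+r_-^2xx'\}\ge0.$$

Since $S_e^2=1$, the unconditional probability is $\frac14(1+r_-S_ex)(1+r_-S_ex')$, as required.

If $r_+=1$, then $\mathcal E(r_+)$ reveals $A$. Otherwise, draw a Bernoulli variable with mean $(1-\rho)\pi+\rho/2+\rho X_e/(2r_+)$, which lies in $[0,1]$. It has the law of $A^{(k)}_e$, and the rest of the process can be simulated from it. ∎

*Proof of Lemma 2.* For a set $J$ of edges of $H$, let $A^J$ agree with $A$ on the blocks in $J$ and vanish elsewhere. The sum $\sum_J(-1)^{L-|J|}C_H(A^J)$ retains only those monomials of $C_H$ that use a pair from each of the $L$ blocks. Such a monomial has top degree, and has one node in each $V_u$. Each arises once for every automorphism of the graph $H$, always with the same sign. The sum is therefore a multiple of the average of $\prod_{uw\in H}A_{i_ui_w}$, by a factor bounded away from zero.

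Filling some blocks with ones gives the same average over any subset of the edges. Now $P_F$ is a fixed linear combination of these averages. Hence $P_F(A)$ is a linear combination, with bounded coefficients, of boundedly many values of $C_H$ at graphs obtained by setting specified entries of $A$ to 0 or 1. Data from each such graph are obtained by simulating the histories of the changed pairs. ∎

We will use the following variance bound several times. Here $v(J)$ is the number of nodes covered by $J$.

**Lemma 4.** Let $Z_e$ be independent, with $|\mathbb EZ_e|\le1$ and $\operatorname{Var}Z_e\le\sigma^2$. For $F\subset H$ and constants $|a_i|\le C$,

$$\operatorname{Var}\Big\{\frac1{(n)_v}\sum_ia_i\prod_{e\in F}Z_{i(e)}\Big\}\lesssim\sum_{\emptyset\ne J\subset F}n^{-v(J)}\sigma^{2|J|}.$$

*Proof.* Expand in products of the centered variables, which are orthogonal. There are at most $n^{v(J)}$ copies of $J$, and each has coefficient $O(n^{-v(J)})$. ∎

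The term for $J$ factors over the components of $J$. When $\sigma^2\lesssim n/d$, a tree with $j$ edges contributes $O(n^{-1}d^{-j})$, and a component with $j$ edges and one cycle contributes $O(d^{-j})$.

Our lower bounds use the usual two-point argument. Suppose that under each of two priors the target is within $\eta$, in $L^2$, of a constant, and that the constants differ by $\delta$. If the two laws of the data are within total variation distance $1/2$, then the minimax error is at least $c\delta-\eta$.

## Appendix B: Theory for unbiased estimation

*Proof of Proposition 1.* The upper bounds follow from Lemma 4. When the squared rate in (a) or (b) is below one, every component of every $J$ contributes at most a constant times that squared rate. Otherwise truncation suffices.

For the lower bounds, first take $F$ to be a single edge, with the uniform prior on $A$. The data depend on $A$ only through $A^{(2)}$. Given $A^{(2)}$, the entries of $A$ are independent with variances bounded below. Lemma 2 then gives

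$$R_H\gtrsim1/n. \tag{2}$$

Now let $F\subset H$ be a tree or a cycle with $m$ edges. We use a parity construction in the style of Cai et al. (1992). Give each node $i\in V_u$ signs $x_{i,f}$, indexed by the edges $f$ of $F$ at $u$. These are uniform subject to having product one, and independent over $i$. Fix an edge $f_0$ of $F$, and let $\vartheta$ be an independent uniform sign. For a pair $ij$ in block $f$, put $b_{ij}=x_{i,f}x_{j,f}$, multiplied by $\vartheta$ if $f=f_0$.

Given these signs, draw the $S_{ij}$ independently with means $\epsilon b_{ij}$, and set all other entries of $A$ to zero. The conditional mean of $P_F$ is then $\epsilon^m\vartheta$. Its conditional variance is $O(n^{-2})$ by Lemma 4.

We use the following comparison (Polyanskiy and Wu, 2018, Theorem 3 and Remark 3). Suppose signs $b_e$ are observed through independent symmetric channels with correlation $\kappa$. The mutual information with $\vartheta$ is then at most that obtained by revealing each $b_e$ independently with probability $\kappa^2$. By Lemma 1, we may therefore reveal each pair with probability $p=r_+^2\epsilon^2$, where $np\lesssim d\epsilon^2$.

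For a set $J$ of revealed pairs, let $J_f$ be its part in block $f$. The expectation $\mathbb E(\prod_{e\in J}b_e\mid\vartheta)$ vanishes unless, at each node, the degrees in the incident blocks all have the same parity. In that case it equals $\vartheta^{|J_{f_0}|}$. Summing the parity condition over each $V_u$, and using that $F$ is connected, shows that all the $|J_f|$ have the same parity. Suppose the expectation depends on $\vartheta$.

- If $F$ is a tree, some component of $J$ has an odd number of pairs in block $f_0$, and hence in every block. It meets $m+1$ classes, so it contains a tree with $m$ edges.
- If $F$ is a cycle, all degrees in $J$ are even, so $J$ splits into cycles. One of these has an odd number of pairs in block $f_0$, and hence in every block. Its length is at least $m$.

If no such tree or cycle is revealed, all Fourier coefficients of the law of the revealed signs are free of $\vartheta$. The mutual information is thus at most $Cn(np)^m$ in the first case, and $\sum_{j\ge m}(np)^j$ in the second. It is below $0.01$ if we take, respectively,

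$$\epsilon^m=c\,(1\wedge n^{-1/2}d^{-m/2})\qquad\text{or}\qquad\epsilon^m=c\,(1\wedge d^{-m/2}).$$

Pinsker's inequality, the two-point argument and Lemma 2 give $CR_H\ge c\epsilon^m-C/n$. With (2), this yields $R_H\gtrsim\epsilon^m$. Apply this to a single edge, and to a largest tree or a shortest cycle of $H$. ∎

*Proof of Remark 1.* Let $\mathcal L_e$ be the likelihood ratio of the observed history of $e$ for $A_e=1$ against $A_e=0$. Take expectations at the empty graph. Data processing from $A_e^{(k)}$ gives $\mathbb E(\mathcal L_e-1)^2\lesssim\rho^2$. The products $\prod_{e\in J}(\mathcal L_e-1)$ are orthogonal. The inner product of such a product with an unbiased estimator is the coefficient of $\prod_{e\in J}A_e$ in $C_H$. This coefficient has magnitude of order $n^{-v}$ for each copy $J$ of $H$, and there are order $n^v$ copies. Bessel's inequality gives the claim. ∎

## Appendix C: Theory for the bias-corrected estimator

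We begin with three consequences of (1).

**(T1)** If $U$ is tame and $\|P\|_{\rm op}\le1$, then $PU$ is tame. Use the matrices $PQ_yP^\top$.

**(T2)** If $U$ is tame, then $\|U\|_{\rm op}^2\le2n$. Indeed, for a unit vector $a$, we have $\sum_y\langle u_y,a\rangle^2\le n+\sum_y\langle Q_y,aa^\top\rangle\le2n$.

**(T3)** If $\max_y|u_y|\cdot\|U\|_{\rm op}\le\sqrt n$, then $U$ is tame. Take $Q_y=u_yu_y^\top$, and use $\sum_y(u_y^\top Mu_y)^2\le\max_y|u_y|^2\,\|MU\|_{\rm F}^2$.

The sets $\mathcal U$ and $\mathcal T$ are symmetric about zero. By (T2), $\mathcal T$ contains $ab^\top/\sqrt{2n}$ for all unit vectors $a,b$. Hence

$$\|M\|_{\rm op}\le\sqrt{2n}\,\|M\|_\star. \tag{3}$$

### C.1 Proof of Lemma 3

Transposing an argument of $\Lambda_B$, or exchanging its two arguments, only permutes and transposes the $B_j$. We use this freely. Put $\eta=\|\Delta\|_\star+3\sqrt{n/d_0}$.

*Step 1: $|\Lambda_B(U,U')|\le2/n$ for all $U,U'\in\mathcal U$.* We may assume that $U$ and $U'$ are tame, with matrices $Q_y$ and $Q'_w$. Define $N_{yw}(x,z)=B_1(x,z)B_2(x,w)B_3(y,z)$, and let $\mathbb E$ denote the average over $y$ and $w$. Then

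$$n^4\Lambda_B(U,U')^2\le\mathbb E(u_y^\top N_{yw}u'_w)^2\le\mathbb E\operatorname{tr}\{(\mathrm{Id}+Q_y)N_{yw}(\mathrm{Id}+Q'_w)N_{yw}^\top\}.$$

We show that each of the four terms in this trace has average at most $n^2$. The first is $\|N_{yw}\|_{\rm F}^2\le n^2$.

Next, with $b_{zw}(x)=B_1(x,z)B_2(x,w)$,

$$\operatorname{tr}(Q_yN_{yw}N_{yw}^\top)=\sum_zB_3(y,z)^2\langle Q_y,b_{zw}b_{zw}^\top\rangle.$$

By (1), each summand has average at most $|b_{zw}|^2\le n$. The term containing only $Q'_w$ is handled in the same way.

The average of the last term is

$$\sum_{x,x',z,z'}B_1(x,z)B_1(x',z')\ \mathbb E_y\{Q_y(x,x')B_3(y,z)B_3(y,z')\}\ \mathbb E_w\{Q'_w(z,z')B_2(x,w)B_2(x',w)\}.$$

By (1), $\|\mathbb E_yf(y)Q_y\|_{\rm F}\le1$ whenever $|f|\le1$. Each of the two arrays of expectations therefore has sum of squares at most $n^2$. The Cauchy–Schwarz inequality completes this step.

*Step 2: $\langle T,\Delta\rangle\le\eta$ for all $T\in\mathcal T$.* Write $T=T_1+T_2$, where $T_1$ retains the $q$ largest singular values. Each $T_j$ equals both $P_jT$ and $TP_j'$ for suitable orthogonal projections. By (T1), each lies in $\mathcal T$. In particular, $\langle T_1,\Delta\rangle\le\|\Delta\|_\star$.

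Similarly, write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ retains $q'=\lceil d_0^2\rceil$ singular values. We have $\|T_2\|_{\rm op}\le(nq)^{-1/2}$, and $\Delta_1$ has nuclear norm at most $n\sqrt{q'}$. Thus $\langle T_2,\Delta_1\rangle\le\sqrt{2n/d_0}$.

The columns of $\Delta_2$ have length at most $\sqrt n$, and $\|\Delta_2\|_{\rm op}\le n/d_0$. By (T3), $\Delta_2/\sqrt{n/d_0}$ is tame, so $\langle T_2,\Delta_2\rangle\le\sqrt{n/d_0}$. Adding the three bounds proves the claim.

*Step 3.* Define $T_M$ by $\Lambda_B(M,\cdot)=\langle T_M,\cdot\rangle$. Its entries are at most $n^{-3}\|M\|_{\rm op}$ in absolute value, so $\|T_M\|_{\rm F}\le n^{-2}\|M\|_{\rm op}$.

For $U\in\mathcal U$, Step 1 and (T2) show that $(n/2)T_U\in\mathcal T$. Step 2 then gives $|\Lambda_B(U,\Delta)|\le2\eta/n$ for all $B$, and hence also $|\Lambda_B(\Delta,U)|\le2\eta/n$. Together with (3), this shows that $nT_\Delta/(2\eta)\in\mathcal T$. A second application of Step 2 gives $|\Lambda_B(\Delta,\Delta)|\le2\eta^2/n$. ∎

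### C.2 The norm of the noise

**Lemma 5.** If $G$ is an $n\times n$ matrix of independent standard normal variables, then $\mathbb E\|G\|_\star^4\le C$.

*Proof.* First let $G_1$ be a $q\times n$ standard normal matrix with columns $\zeta_y$. Put $Q_y=\zeta_y\zeta_y^\top-\mathrm{Id}$. Let $\chi_1$ be the larger of 1 and the operator norm of

$$n^{-1}\sum_y\operatorname{vec}(Q_y)\operatorname{vec}(Q_y)^\top.$$

The mean of this matrix has operator norm 2. Its expected squared Frobenius deviation from the mean is at most $Cq^4/n\le C$. Thus $\mathbb E\chi_1\le C$. Moreover, $G_1/\chi_1^{1/4}$ is tame, with matrices $Q_y/\chi_1^{1/2}$. Let $(G_2,\chi_2)$ be an independent copy of $(G_1,\chi_1)$.

Write each $T\in\mathcal T$ of rank at most $q$ as $V\Sigma W^\top$, where $V,W$ have $q$ orthonormal columns and $\Sigma$ is nonnegative and diagonal. For two such matrices, comparison of column lengths gives $\|\Sigma-\widetilde\Sigma\|_{\rm F}\le\|W\Sigma-\widetilde W\widetilde\Sigma\|_{\rm F}$. Therefore

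$$\|T-\widetilde T\|_{\rm F}\le\|V\Sigma-\widetilde V\widetilde\Sigma\|_{\rm F}+\|(W-\widetilde W)\widetilde\Sigma\|_{\rm F}\le\|V\Sigma-\widetilde V\widetilde\Sigma\|_{\rm F}+2\|W\Sigma-\widetilde W\widetilde\Sigma\|_{\rm F}.$$

The Sudakov–Fernique inequality states that, of two centered Gaussian processes, the one with larger increment variances has the larger expected supremum (Vershynin, 2018, Theorem 7.2.11). As in the proof of Chevet's inequality, it gives

$$\mathbb E\|G\|_\star\le\sqrt5\ \mathbb E\sup_T\{\langle G_1,\Sigma W^\top\rangle+\langle G_2,\Sigma V^\top\rangle\}.$$

The two terms equal $\langle VG_1,T\rangle$ and $\langle(WG_2)^\top,T\rangle$. By (T1) and the definition of $\mathcal T$, they are at most $\chi_1^{1/4}$ and $\chi_2^{1/4}$. Hence $\mathbb E\|G\|_\star\le C$. Finally, $\|\cdot\|_\star$ is $n^{-1/2}$-Lipschitz in the Frobenius norm, so Gaussian concentration bounds the fourth moment. ∎

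### C.3 Proof of Proposition 2

We may assume $d\ge1$. The entries of $Z'-A$ are centered and bounded by $\sigma=1/r_-$, where $\sigma^2\lesssim n/d_0$. Such a variable is dominated in convex order by $2\sigma$ times a standard normal variable. Apply this entry by entry to the upper and lower triangular parts separately. Lemma 5 gives $\mathbb E\|Z'-A\|_\star^4\lesssim(n/d_0)^2$.

Put $\Delta=A-\widehat A$. By the choice of $\widehat A$, we have $\|\Delta\|_\star\le2\|Z'-A\|_\star$. Expanding the product gives

$$C_H(A)=\sum_{F\subset H}t_F(\Delta).$$

Suppose $F$ contains two disjoint edges, and fix the images of the other $v-4$ nodes. Apart from the two factors $\Delta$, all factors can be absorbed into $B_1,\dots,B_4$. Including non-injective maps changes the average by $O(1/n)$. Lemma 3 therefore gives

$$\mathbb E\,t_F(\Delta)^2\lesssim d_0^{-2}.$$

Every other $F$ is empty, a star or a triangle. Given $\widehat A$, the statistic $t_F(Z''-\widehat A)$ is unbiased for $t_F(\Delta)$. By Lemma 4, its conditional variance is $O\{(nd_0)^{-1}+d_0^{-3}\}=O(d_0^{-2})$. Summing over $F$ completes the proof. ∎

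## Appendix D: Proof of Proposition 3

The upper bound is Proposition 2. For the lower bound, let $F\subset H$ be the union of the two triangles. It is a *bowtie* if they share one node, and a *diamond* if they share an edge. By Lemmas 1 and 2, it suffices to bound the error of estimating $P_F$ in $\mathcal E(r_+)$.

Put $D=\lceil C_0d\rceil$ and $h=D^{-1/2}$, where $C_0$ is a large constant, and write $r=3r_+$. By taking $C_0$ large we can make $nr^2h^2$ smaller than any prescribed constant. Also $r\sqrt D\to0$.

### D.1 The two priors

For $z\in\{\pm1\}^D$, put $\bar z=h\sum_az_a$ and

$$\varphi(z)=\tfrac18\{\sin\bar z+\cos\bar z-(\cos h)^D\}.$$

Under the uniform law, $\varphi$ has mean zero, and $|\varphi|\le1/2$.

Give the nodes independent labels $\ell_i=(s_i,x_i)$, with $x_i$ uniform on $\{\pm1\}^D$. Under the first prior, $s_i=1$. Under the second, $s_i$ is uniform on $\{0,\sqrt2\}$ and independent of $x_i$. Given the labels, the $S_{ij}$ are independent with means $s_is_j\varphi(x_i\circ x_j)$, where $\circ$ is the coordinatewise product.

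Let $t$ be the mean of $P_F$ under the first prior. Under the second, $\mathbb Es^2=1$, $\mathbb Es^3=\sqrt2$ and $\mathbb Es^4=2$. A bowtie has one node of degree four and a diamond has two of degree three, while all other degrees are two. In both cases the mean of $P_F$ becomes $2t$. Under either prior $\operatorname{Var}P_F\lesssim1/n$, since terms on disjoint node sets are independent.

We claim that $|t|\asymp h^2$. For $J\subset[D]$,

$$\mathbb E\Big(e^{\mathrm i\bar z}\prod_{a\in J}z_a\Big)=(\cos h)^{D-|J|}(\mathrm i\sin h)^{|J|}.$$

Hence the Fourier coefficients of $\varphi$ satisfy $|\widehat\varphi(J)|\le h^{|J|}$, and those of degree one all equal $(1+o(1))e^{-1/2}h/8$ as $D\to\infty$. Convolution on the cube squares the coefficients, so

$$\varphi*\varphi=\kappa h\bar z+\mathrm{rem},\qquad\|\mathrm{rem}\|_2\le h^2,\qquad\kappa\to e^{-1}/64.$$

By translation invariance, for the bowtie and the diamond respectively,

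$$t=\big[\mathbb E\{\varphi\cdot(\varphi*\varphi)\}\big]^2=\kappa^2h^2\{\mathbb E(\varphi\bar z)\}^2+O(h^3),$$

$$t=\mathbb E\{\varphi\cdot(\varphi*\varphi)^2\}=\kappa^2h^2\,\mathbb E(\varphi\bar z^2)+O(h^3).$$

By the central limit theorem, $\mathbb E(\varphi\bar z)\to e^{-1/2}/8$ and $\mathbb E(\varphi\bar z^2)\to-e^{-1/2}/8$. This proves the claim for large $C_0$.

Since $n^{-1/2}=o(1/d)$, it remains to show that the two laws of the data are close in total variation.

### D.2 Near independence of posterior draws

Fix either prior, and let $\nu$ be the law of one label. For $0\le a\le D$, put

$$\varphi_a(z)=\mathbb E\{\varphi(z)\mid z_1,\dots,z_a\}=\psi_a\Big(h\sum_{b\le a}z_b\Big),$$

where

$$\psi_a(u)=\tfrac18\{(\cos h)^{D-a}(\sin u+\cos u)-(\cos h)^D\}.$$

Then $|\psi_a|\le1/2$ and $|\psi_a'|,|\psi_a''|\le1/4$. Define $M^a_{ij}=M^a(\ell_i,\ell_j)=s_is_j\varphi_a(x_i\circ x_j)$.

In this subsection, fix $a$ and write $M=M^a$. Let $X'$ be an array of signs that are independent given the labels, with means $rM_{ij}$. Let $\ell'$ be a draw from the posterior of $\ell=(\ell_1,\dots,\ell_n)$, independent of $\ell$ given $X'$. Write $\mathcal I=I(\ell;\ell')$ for their mutual information.

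The pairs $\omega_i=(\ell_i,\ell'_i)$ are exchangeable, and both $\ell$ and $\ell'$ have law $\nu^{\otimes n}$. By exchangeability and convexity, the quantities

$$\iota_j=\mathbb E\,\mathrm{KL}\big(P_{\omega_{j+1}\mid\omega_1,\dots,\omega_j}\,\big\|\,\nu\otimes\nu\big),\qquad0\le j<n,$$

are nondecreasing in $j$. By the chain rule they sum to $\mathcal I$. Consequently, for any set $V$ of nodes,

$$\iota_j\le\frac{\mathcal I}{n-j},\qquad I(\ell_V;\ell'_V)\le\frac{|V|}n\,\mathcal I. \tag{4}$$

**Lemma 6.** If $C_0$ is sufficiently large, then $\mathcal I/n\lesssim d^2n^{-1/3}$, uniformly in $a$.

*Proof. Step 1: an overlap bound.* Let $p_\ell$ be the density of $X'$ given $\ell$ with respect to the uniform law, and let $p$ be its marginal density. Integrating against the uniform law, put

$$f_1=\int p_\ell p_{\ell'}/p,\qquad f_2=\int p_\ell p_{\ell'}=\prod_{i<j}\{1+r^2M(\ell_i,\ell_j)M(\ell'_i,\ell'_j)\}.$$

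Then $\mathcal I=\mathbb E\log f_1$ and $\mathbb E\{p(X')\mid\ell,\ell'\}=f_2/f_1$. By Jensen's inequality, $0\le\mathbb E\log p(X')\le\mathbb E\log(f_2/f_1)$. Hence

$$\mathcal I\le n^2r^2\,\mathcal O,\qquad\mathcal O=\mathbb E\{M(\ell_1,\ell_2)M(\ell'_1,\ell'_2)\}, \tag{5}$$

where $\mathcal O\ge0$ because it is the mean square of a posterior mean.

*Step 2: a transport inequality.* Let $P,P'$ be laws of one label, with $\mathrm{KL}(P\|\nu)\le1$. We show that, for an absolute constant $C$,

$$\int\Big\{\int M(\ell_1,\ell_2)\,P'(d\ell_1)\Big\}^2P(d\ell_2)\le Ch^2\,\mathrm{KL}(P'\|\nu). \tag{6}$$

Write $\ell_2=(s,y)$. For a unit vector $u$, we have $\mathbb E_\nu\exp(\langle u,y\rangle^2/4)\le\sqrt2$. The variational formula for relative entropy gives $\mathbb E_P\langle u,y\rangle^2\le6$.

For $f$ of unit norm in $L^2(P)$, put $\Phi(x)=\mathbb E_P\{sf\varphi_a(x\circ y)\}$. This has mean zero for uniform $x$. Let $x^{(b)}$ be $x$ with coordinate $b$ flipped. For $b>a$ the flip has no effect. For $b\le a$, Taylor expansion gives

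$$\Phi(x)-\Phi(x^{(b)})=2hx_b\,\mathbb E_P\Big\{sf\,\psi_a'\Big(h\sum_{b'\le a}x_{b'}y_{b'}\Big)y_b\Big\}+O(h^2).$$

The vector of these expectations has bounded Euclidean norm, by the Cauchy–Schwarz inequality and the bound on $\mathbb E_P\langle u,y\rangle^2$. Thus

$$\sum_b\{\Phi(x)-\Phi(x^{(b)})\}^2\le C(h^2+Dh^4)\le Ch^2.$$

On the cube, a centered function for which this sum is everywhere at most $V_0$ satisfies $\log\mathbb Ee^{u\Phi}\le u^2V_0/4$ for all real $u$ (Boucheron et al., 2013, Section 5.2). Since $s_1\le\sqrt2$ is independent of $x_1$, the variable $s_1\Phi(x_1)$ is centered and sub-Gaussian under $\nu$, with variance parameter $Ch^2$. The variational formula now gives

$$\{\mathbb E_{P'}s_1\Phi(x_1)\}^2\le Ch^2\,\mathrm{KL}(P'\|\nu).$$

Taking the supremum over $f$ proves (6).

*Step 3: independent pairs.* Suppose $(\ell_1,\ell_1')$ and $(\ell_2,\ell_2')$ are independent draws from a law $\Pi$, both of whose marginals have relative entropy at most 1 from $\nu$. Given $(\ell_1',\ell_2)$, the labels $\ell_1$ and $\ell_2'$ are independent. The conditional mean of $M(\ell_1,\ell_2)M(\ell'_1,\ell'_2)$ is therefore the product of two conditional means.

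For the first, apply (6) with $P$ the law of $\ell_2$ and $P'=\Pi(\cdot\mid\ell_1')$. By the chain rule, its mean square is at most $Ch^2\,\mathrm{KL}(\Pi\|\nu\otimes\nu)$. The same holds for the second. By the Cauchy–Schwarz inequality,

$$\mathbb E_{\Pi\otimes\Pi}\{M(\ell_1,\ell_2)M(\ell'_1,\ell'_2)\}\le Ch^2\,\mathrm{KL}(\Pi\|\nu\otimes\nu). \tag{7}$$

*Step 4: conditioning.* We reduce to Step 3 by the conditioning argument of Raghavendra and Tan (2012). Each $\omega_i$ has entropy at most $CD$. By the chain rule and exchangeability, there is $j\le n^{2/3}$ with

$$I(\omega_{n-1};\omega_n\mid\omega_1,\dots,\omega_j)\le CDn^{-2/3}.$$

Let $\Pi$ be the conditional law of $\omega_n$ given $\omega_1,\dots,\omega_j$. By Pinsker's inequality, replacing $(\omega_{n-1},\omega_n)$ by two independent draws from $\Pi$ changes the overlap $\mathcal O$ by at most $C\sqrt D\,n^{-1/3}$.

Since $\ell_{j+1},\dots,\ell_n$ are independent,

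$$(n-j)\,I(\ell_n;\omega_1,\dots,\omega_j)\le I(\ell_{j+1},\dots,\ell_n;\omega_1,\dots,\omega_j)\le CDj.$$

The same holds for $\ell'$. By Markov's inequality, the marginals of $\Pi$ satisfy the condition of Step 3 except with probability $CDn^{-1/3}$. Also, $\mathbb E\,\mathrm{KL}(\Pi\|\nu\otimes\nu)=\iota_j\le2\mathcal I/n$ by (4). Thus (5) and (7) give

$$\mathcal I/n\le C\,nr^2\big(h^2\,\mathcal I/n+Dn^{-1/3}\big),$$

with $C$ absolute. Choose $C_0$ so that $Cnr^2h^2\le1/2$, and rearrange. ∎

### D.3 Removing one coordinate at a time

Put $N^a=M^a-M^{a-1}$. Then

$$N^a_{ij}=x_{ia}x_{ja}\,s_is_j\,\Gamma^a_{ij},$$

where $|\Gamma^a_{ij}|\le h/4$ and $\Gamma^a_{ij}$ depends only on the first $a-1$ coordinates of $x_i\circ x_j$. In particular, $|N_{ij}^a|\le h$.

Let $\widetilde N^1,\dots,\widetilde N^D$ be independent of each other and of the labels, with $\widetilde N^a$ distributed as $N^a$ under the first prior. Let $\mathbb P_a$ be the law of an array of conditionally independent signs with means

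$$r_+\Big(M^a+\sum_{b>a}\widetilde N^b\Big).$$

These means lie in $[-1,1]$ because $r\sqrt D\to0$. The law $\mathbb P_D$ is that of the data. Since $M^0=0$, the law $\mathbb P_0$ is the same under both priors.

To compare $\mathbb P_a$ with $\mathbb P_{a-1}$, take three conditionally independent sign arrays $X',X'',X'''$ with means $rM^{a-1}$, $rN^a$ and $r\sum_{b>a}\widetilde N^b$. Choosing one of the three uniformly at random for each pair produces $\mathbb P_a$. Replacing $X''$ by an independent array $\widetilde X''$ with means $r\widetilde N^a$ produces $\mathbb P_{a-1}$.

The array $X'''$ is independent of the others. The total variation distance is therefore at most that between $(X',X'')$ and $(X',\widetilde X'')$. Write $N_J=\prod_{e\in J}N^a_e$ for a set $J$ of pairs, and define $\widetilde N_J$ likewise. The Cauchy–Schwarz inequality and Parseval's identity give

$$4\,\mathrm{TV}(\mathbb P_a,\mathbb P_{a-1})^2\le\sum_Jr^{2|J|}\ \mathbb E\{\mathbb E(N_J\mid X')-\mathbb E\widetilde N_J\}^2. \tag{8}$$

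The signs $x_{ia}$ are independent of $X'$, the $s_i$ and $\Gamma^a$. Hence a term vanishes unless all degrees in $J$ are even. Put $w=r^2h^2$, and take $C_0$ large enough that $nw\le1/4$. Every even graph is an edge-disjoint union of cycles, so

$$\sum_{J\text{ even}}(2w)^{|J|}\le\exp\Big\{\sum_{j\ge3}(2nw)^j\Big\}\le C. \tag{9}$$

Suppose first that $J$ has a node of degree at least four. Then two cycles in its decomposition share a node. There are at most $jn^{j+j'-1}$ such pairs of cycles with lengths $j$ and $j'$. Each term of (8) is at most $4w^{|J|}$, so by (9) these $J$ contribute $O(1/n)$ in total.

Otherwise, $J$ is a union of node-disjoint cycles and covers $|J|$ nodes. Since $\mathbb Es^2=1$, we have $\mathbb EN_J=\mathbb E\widetilde N_J$. With $\ell'$ a posterior draw given $X'$, Pinsker's inequality and (4) give

$$\mathbb E\{\mathbb E(N_J\mid X')-\mathbb E\widetilde N_J\}^2=\operatorname{Cov}\{N_J(\ell),N_J(\ell')\}\le h^{2|J|}\sqrt{2|J|\,\mathcal I/n}.$$

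By (9), these $J$ contribute $O(\sqrt{\mathcal I/n})$ in total.

Lemma 6, applied to $M^{a-1}$, now gives $\mathrm{TV}(\mathbb P_a,\mathbb P_{a-1})\lesssim d^{1/2}n^{-1/12}$. Summing over $a$,

$$\mathrm{TV}(\mathbb P_D,\mathbb P_0)\lesssim d^{3/2}n^{-1/12}\le n^{-1/120}.$$

This holds under both priors, so the two laws of the data are at distance $o(1)$. The two-point argument gives $R_H\gtrsim|t|\asymp1/d$. ∎

## Appendix E: Proof of Proposition 4

We first estimate $\theta$ from three consecutive observations, in the manner of Hsu et al. (2012). Let $(X_0,X_1,X_2)$ be the observations at times $k,k+1,k+2$ of a uniformly chosen pair. This is a two-state hidden Markov model. Since $k\ge2$, its initial probability of an edge lies in $[\lambda,1-\mu]$.

Write $m_j$ for its means, $c_{jj'}$ for its covariances and $c_{012}$ for its mixed third central moment. Put $a=\alpha$ and $b=1-\beta$. The three observations are independent given the middle hidden state, and direct calculation gives

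$$c_{01}=\gamma(m_0-a)(b-m_0),\qquad c_{02}=\gamma c_{01},\qquad c_{12}=\gamma(m_1-a)(b-m_1),$$

$$c_{012}=c_{02}(a+b-2m_1),\qquad m_1-a=\lambda(b-a)+\gamma(m_0-a).$$

Thus $\gamma=c_{02}/c_{01}$, and $a-m_1<b-m_1$ are the roots of

$$z^2-(c_{012}/c_{02})z-c_{12}/\gamma.$$

The last identity then determines $\lambda$, and hence $\mu$. All denominators and the discriminant are bounded away from zero. The empirical moments over all pairs have errors $O_{\mathbb P}(1/n)$. Substitution therefore gives $\widehat\theta-\theta=O_{\mathbb P}(1/n)$, uniformly in $A$ and $k$.

Following Le Cam's discretization device, round $\widehat\theta$ to the nearest point $\widetilde\theta$ of $n^{-1}\mathbb Z^4$. Apply the truncated estimator from Proposition 1 or 2 as if $\widetilde\theta$ were the true value. Return zero if $\widetilde\theta$ is undefined or violates Assumption 1. If $k>n$, the bound to be proved has order one and holds trivially. Assume $k\le n$.

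Given $\epsilon>0$, choose $M$ such that $|\widetilde\theta-\theta|\le M/n$ with probability at least $1-\epsilon$. This leaves at most $(2M+1)^4$ possible grid points $\theta'$. For each of them, the effective degree is within a bounded factor of $d$. The constants in our upper bounds are locally uniform in $\theta$. Hence the estimator built with $\theta'$ has the required error bound under $\mathbb P_{\theta'}$.

Since $k\gamma^k$ is bounded locally uniformly in $\theta$, the means of $Y_e^{(k)}$ under $\theta$ and $\theta'$ differ by at most $CM/n$. They are also bounded away from 0 and 1. The likelihood ratio of $Y^{(k)}$ therefore has second moment at most $e^{CM^2}$. For any event $E$ determined by $Y^{(k)}$ and independent randomization,

$$\mathbb P_\theta(E)\le e^{CM^2}\,\mathbb P_{\theta'}(E)^{1/2}.$$

The estimator built with a fixed $\theta'$ uses only these variables. Its error is thus $O_{\mathbb P_\theta}$ of the required bound, by Chebyshev's inequality. A union bound over the grid points completes the proof. ∎
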